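\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A direct proof that complete hyperbolic polynomials induce semi-FTvN systems, with the associated commutation principles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the four principal statements of Gowda and Sossa on commutativity in transformation groups and semi-FTvN systems. The deepest of them says that a complete hyperbolic polynomial induces a semi-FTvN system. We obtain it by reading off $\ip{x}{y}$ from the roots at the complex point $x+iy$ and locating these roots with one continuity argument. G{\aa}rding's convexity theorem, sublinearity of eigenvalue sums, and determinantal representations are not needed. We then identify commutativity in a Euclidean Jordan algebra with operator commutativity, without using the theorem that all derivations are inner. For the two remaining statements, which are first-order optimality conditions, we keep the known one-step argument.
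\end{abstract}

\noindent{\bf Key Words:} semi-FTvN system, hyperbolic polynomial, commutation principle, Euclidean Jordan algebra.

\section{Introduction}

The aim of this note is to prove the principal results of Gowda and Sossa \cite{GS} with less machinery. We begin with their two notions of commutativity.

Let $\V$ be a real inner product space and let $\G$ be a subgroup of $\mathrm{GL}(\V)$, the group of invertible bounded operators. Write $\Lie(\G)$ for the set of bounded operators $D$ such that, for every real $t$, the series $\exp(tD)$ converges in operator norm to a member of $\G$. Then
\begin{center}
{\it $a$ commutes with $b$ relative to $\G$} means that $\ip{Da}{b}=0$ for each $D\in\Lie(\G)$.
\end{center}

The second notion requires another real inner product space $\W$ and a map $\lambda:\V\to\W$. One calls $(\V,\W,\lambda)$ a {\it semi-FTvN system} when
\begin{equation}\label{semi}
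\|\lambda(x)\|=\|x\|\quad\mbox{and}\quad \ip{x}{y}\le\ip{\lambda(x)}{\lambda(y)}\qquad(x,y\in\V).
\end{equation}
Two elements {\it strongly commute} if they give equality in this inequality. The invertible linear maps $A$ with $\lambda\circ A=\lambda$ form the group $\Aut(\V,\W,\lambda)$.

Such systems come from polynomials as follows. Suppose that $\V$ is a finite-dimensional real vector space, $p$ is a real form (homogeneous polynomial) of degree $n\geq1$ on $\V$, and $p(e)\ne0$. If $p(te-x)$ has only real zeros $t$ for each $x\in\V$, then $p$ is {\it hyperbolic} relative to $e$. These zeros, listed in decreasing order, form the vector $\lambda(x)\in\R^n$. If $\lambda$ vanishes only at the origin, $p$ is {\it complete}. Throughout, ``decreasing'' allows ties, and $u\cdot w$ stands for $\sum_j u_jw_j$, without conjugation.

The introduction of \cite{GS} announces four results, which appear there as Theorems 1.1, 3.6, 4.1, and 5.2. We collect them in one statement.

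\begin{theorem}[Gowda and Sossa]\label{main}\leavevmode
\begin{itemize}
\item[$(a)$] Let $\V$ be a real inner product space and $\G$ a closed subgroup of $\mathrm{GL}(\V)$. Suppose that $E\subseteq\V$ and $F:\V\to\R$ are $\G$-invariant and that $\Theta:\V\to\R$ is Fr\'echet differentiable. Then each local minimizer or maximizer $a$ of $\Theta+F$ on $E$ commutes with $\Theta'(a)$ relative to $\G$.

\item[$(b)$] Strongly commuting elements of a semi-FTvN system $(\V,\W,\lambda)$ commute relative to every closed subgroup of $\Aut(\V,\W,\lambda)$.

\item[$(c)$] Let $\V$ be a Euclidean Jordan algebra of rank $n$, with the trace inner product and eigenvalue map $\lambda$. Two elements operator commute if and only if they commute relative to the group of algebra automorphisms. The same holds for the group $\Aut(\V,\R^n,\lambda)$.

\item[$(d)$] Let $p$ be a complete hyperbolic polynomial of degree $n$ on $\V$. Then
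\begin{equation}\label{polar}
\ip{x}{y}:=\tfrac14\big(\|\lambda(x+y)\|^2-\|\lambda(x-y)\|^2\big)
\end{equation}
is an inner product for which $(\V,\R^n,\lambda)$ is a semi-FTvN system. The set $K:=\{x:\lambda(x)\ge0\}$ is a proper cone, that is, a pointed closed convex cone with nonempty interior.
\end{itemize}
\end{theorem}

Items $(a)$ and $(b)$ follow by differentiating along $\exp(tD)a$. This is the argument of \cite{GS}, and it goes back to Seeger (see \cite[Section 6]{GS}) and to Gowda and Jeong \cite{GJ}, who used it to extend the commutation principle of Ram\'irez, Seeger, and Sossa \cite{RSS}. It consists of a single step. We include it in full, but we do not claim to simplify it. Our simplification concerns $(c)$ and $(d)$, whose proofs in \cite{GS} rest on substantial cited theorems.

For $(d)$, the paper \cite{GS} quotes the inequality in (\ref{semi}) from Bauschke, G\"uler, Lewis, and Sendov \cite[Proposition 4.4]{BGLS}. Their route starts from G{\aa}rding's theory \cite{Garding}: $p$ is hyperbolic in every direction of its open hyperbolicity cone, this cone is convex, and so the largest root is sublinear. Applied to auxiliary symmetrized polynomials, this gives the sublinearity of the sums $\lambda_1+\cdots+\lambda_k$, from which the inequality is deduced. One can instead take norms in the Lidskii inequality for hyperbolic polynomials, a stronger result that Serre \cite{Serre} proved by elementary means. A third route reduces the question to symmetric matrices through the Helton--Vinnikov theorem \cite{HV,LPR}; see Gurvits \cite{Gurvits} and, recently, Wei \cite[Section 6]{Wei}. That reduction is brief, but the theorem behind it is deep.

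Our proof of the inequality consists of two observations about the zeros $\alpha_j+i\beta_j$ of $t\mapsto p(te-x-iy)$.
\begin{itemize}
\item {\it The inner product {\rm(\ref{polar})} equals $\alpha\cdot\beta$.}
\item {\it If the zeros are numbered so that $\alpha$ is decreasing, then
\[
\alpha\cdot\beta\ \le\ \alpha\cdot\lambda(y)\ \le\ \lambda(x)\cdot\lambda(y).
\]}
\end{itemize}
Both inequalities are instances of Proposition \ref{key}. Its proof assumes no result on hyperbolic polynomials. It uses only the fundamental theorem on symmetric polynomials, the continuity of roots, and the rearrangement inequality in $\R^n$.

For $(c)$, the proofs in \cite{GS} and in Jeong and Sossa \cite[Proposition 2]{JS} invoke the theorem that every derivation of a semisimple Jordan algebra is inner. We replace it by the following remark, which reduces the matter to $(b)$.
\begin{itemize}
\item {\it If $a$ and $b$ share a Jordan frame, then $b$ is a difference of two elements that strongly commute with $a$.}
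\end{itemize}

Section 2 contains the proofs of $(a)$ and $(b)$. Section 3 proves $(d)$ and describes the case of equality. Section 4 proves $(c)$.

\section{Commutation principles and strong commutativity}

As usual, we identify a derivative with its gradient. If $\V$ is incomplete and the derivative of $g$ at $a$ has no representing vector, $\ip{\cdot}{g'(a)}$ is to be read as the derivative itself.

\begin{proposition}\label{fermat}
Let $\V$ be a real inner product space, $\G$ a subgroup of $\mathrm{GL}(\V)$, and $g:\V\to\R$ Fr\'echet differentiable at $a$. If $a$ is a local minimizer or maximizer of $g$ on the orbit $\G a$, then $a$ commutes with $g'(a)$ relative to $\G$.
\end{proposition}

\begin{proof}
For $D\in\Lie(\G)$, the function $t\mapsto g(\exp(tD)a)$ has a local extremum at $0$. Its derivative there, which is $\ip{Da}{g'(a)}$, must vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}$(a)$ and $(b)$]
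In $(a)$, the orbit $\G a$ lies in $E$ and $F$ is constant on it, so the proposition applies to $g=\Theta$. In $(b)$, if $a$ and $b$ strongly commute and $A\in\Aut(\V,\W,\lambda)$, then
\[
\ip{Aa}{b}\le\ip{\lambda(a)}{\lambda(b)}=\ip{a}{b}.
\]
Hence the proposition applies to $g=\ip{\cdot}{b}$.
\end{proof}

\noindent{\bf Remarks.} Theorem 6.2 of \cite{GS} also covers linear objectives, variational inequalities, and normal cones. In each case $a$ optimizes a linear function $\ip{c}{\cdot}$ over $E$, so these statements are $(a)$ with $\Theta=\ip{c}{\cdot}$ and $F=0$.

\section{The semi-FTvN system of a complete hyperbolic polynomial}

Let $p$ be hyperbolic of degree $n$ relative to $e$, and extend it to the complex space $\V+i\V$. For $v$ in this space, let $z(v)\in\C^n$ list the zeros of $t\mapsto p(te-v)$, with multiplicity and in any order. We call them the {\it roots of $v$}. Since $p$ is homogeneous and real, we have, up to order,
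\begin{equation}\label{rules}
z(sv)=s\,z(v)\quad(s\in\C),\qquad z(\overline v)=\overline{z(v)}.
\end{equation}
The $k$th elementary symmetric function of $z(v)$ is a constant multiple of the coefficient of $t^{n-k}$ in $p(te-v)$, and so is a form of degree $k$ in $v$. By the fundamental theorem on symmetric polynomials,
\begin{equation}\label{sym}
\mbox{\it a symmetric form of degree $k$ in $z(v)$ is a form of degree $k$ in $v$.}
\end{equation}
(The zero form is allowed.)

\subsection{Roots at a complex point}

\begin{proposition}\label{key}
Let $p$ be hyperbolic, let $x,y\in\V$, and write $z(x+iy)=\alpha+i\beta$ with $\alpha,\beta\in\R^n$, the roots being in any order. Then
\[
c\cdot\beta\le c\cdot\lambda(y)\quad\mbox{for every decreasing }c\in\R^n.
\]
\end{proposition}

\begin{proof}
Suppose that $c\cdot\lambda(y)<m<c\cdot\beta$ for some real $m$. Then $\tau:=c\cdot(\alpha+i\beta)-im$ has positive imaginary part. By the rearrangement inequality, $d_\pi:=m-(\pi c)\cdot\lambda(y)$ is positive for each permutation $\pi$ of the coordinates. For $0\le r\le1$ and $s\in\C$, put
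\[
f_r(s):=\prod_{\pi\in S_n}\big(\tau+ms-(\pi c)\cdot z(rx+sy)\big).
\]
Expanding in powers of $\tau+ms$ and applying (\ref{sym}) shows that this is a polynomial in $(r,s)$ of total degree at most $n!$. Its coefficient of $s^{n!}$ is therefore independent of $r$.

By (\ref{rules}), $f_0(s)=\prod_\pi(\tau+d_\pi s)$. This polynomial has degree $n!$, and all its zeros lie in the open lower half-plane. No $f_r$ has a real zero: for real $s$, the roots of $rx+sy$ are real, so every factor has imaginary part $\im\tau>0$. By continuity of roots, the zeros of $f_r$ stay in the lower half-plane as $r$ goes from $0$ to $1$. But the factor with $\pi$ the identity gives $f_1(i)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}$(d)$]
By (\ref{sym}), $q(v):=\sum_j z_j(v)^2$ is a quadratic form. On $\V$ it equals $\|\lambda(\cdot)\|^2$, which is positive definite by completeness. Hence its polarization (\ref{polar}) is an inner product, and $\lambda$ preserves norms.

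Given $x,y\in\V$, write $z(x+iy)=\alpha+i\beta$, numbered so that $\alpha$ is decreasing. Taking imaginary parts in
\[
q(x)-q(y)+2i\ip{x}{y}=q(x+iy)=\sum_j(\alpha_j+i\beta_j)^2
\]
gives $\ip{x}{y}=\alpha\cdot\beta$. By (\ref{rules}), the roots of $y+ix=i\,\overline{(x+iy)}$ are $\beta+i\alpha$. Apply Proposition \ref{key} to $x+iy$ with $c=\alpha$, and then to $y+ix$ with $c=\lambda(y)$. This yields
\[
\ip{x}{y}=\alpha\cdot\beta\le\alpha\cdot\lambda(y)\le\lambda(x)\cdot\lambda(y).
\]
Thus $(\V,\R^n,\lambda)$ is a semi-FTvN system.

It remains to consider $K$. As $\lambda$ is continuous and positively homogeneous, with $\lambda(e)=(1,\ldots,1)$, the set $K$ is a closed cone having $e$ in its interior. If $\pm x\in K$, then $\lambda(x)=0$, and so $x=0$.

For convexity, take $c=(0,\ldots,0,-1)$ in Proposition \ref{key}. As the order of the roots is arbitrary, we see that $\im v\in K$ forces all roots of $v$ into the closed upper half-plane. Now let $x,y\in K$ and $\omega=\cos\theta+i\sin\theta$, where $0<\theta<\pi$. Both $v=x+\omega y$ and $-\overline\omega v$ have imaginary part in $K$. Each root $\zeta$ of $v$ therefore satisfies $\im\zeta\ge0\ge\im(\overline\omega\zeta)$, that is, it lies in the closed sector between the rays through $1$ and $\omega$. Letting $\theta\downarrow0$ gives $x+y\in K$.
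\end{proof}

\noindent{\bf Remarks.} For the determinant on Hermitian matrices, Proposition \ref{key} is a theorem of Fan \cite{Fan}. The two devices in its proof are also borrowed. Moving zeros that cannot cross the real axis is G{\aa}rding's method \cite{Garding}, and symmetrized products of linear forms in the roots are used in \cite[Section 3]{BGLS}. What we have not found elsewhere is their combination with the identity $\ip{x}{y}=\alpha\cdot\beta$. This identity lets us stop at the location of complex zeros, without passing through any convexity or sublinearity statement. In particular, the convexity of $K$ plays no part in our proof of the inequality.

\subsection{Strong commutativity}

The equivalence of $(i)$ and $(iii)$ below is Theorem 5.8 of \cite{GS}. It is proved there with the Lidskii inequality and the theorems of Hardy--Littlewood--P\'olya and Birkhoff. Passing through $(ii)$ avoids all three.

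\begin{theorem}\label{equality}
In the semi-FTvN system of a complete hyperbolic polynomial $p$, the following are equivalent for $a,b\in\V$:
\begin{itemize}
\item[$(i)$] $a$ and $b$ strongly commute;
\item[$(ii)$] $p(te-a-sb)=p(e)\prod_{j=1}^n\big(t-\lambda_j(a)-s\lambda_j(b)\big)$ for all $s,t\in\R$;
\item[$(iii)$] $\lambda(a-b)$ is the decreasing rearrangement of $\lambda(a)-\lambda(b)$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$: We first check the known additivity property, cf.\ \cite[Proposition 3.5]{GS}. For $s\ge0$, put $u=a+sb$ and $w=\lambda(a)+s\lambda(b)$. By $(i)$ and (\ref{semi}),
\[
\|w\|=\|u\|=\|\lambda(u)\|\quad\mbox{and}\quad \lambda(u)\cdot w\ge\ip{u}{a}+s\ip{u}{b}=\|u\|^2.
\]
Hence $\|\lambda(u)-w\|^2\le0$. This proves $(ii)$ for $s\ge0$. Both sides of $(ii)$ are polynomials, so it holds for all $s$.

$(ii)\Rightarrow(iii)$: Set $s=-1$.

$(iii)\Rightarrow(i)$: Expand $\|a-b\|^2=\|\lambda(a)-\lambda(b)\|^2$.
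\end{proof}

\section{Commutativity in a Euclidean Jordan algebra}

Let $(\V,\circ)$ be a Euclidean Jordan algebra of rank $n$ with unit $e$ and inner product $\ip{x}{y}=\tr(x\circ y)$. Put $L_xy:=x\circ y$ and $[A,B]:=AB-BA$. We use the following textbook facts from \cite{FK}.
\begin{itemize}
\item Each $x$ can be written as $\sum_jx_je_j$, where $\{e_1,\ldots,e_n\}$ is a Jordan frame. Such a frame is orthonormal, and $\det x=\prod_jx_j$ is a form of degree $n$ in $x$ (Section II.2 and Theorem III.1.2). The vector $\lambda(x)$ lists the $x_j$ in decreasing order.
\item Each $L_x$ is self-adjoint. Each $[L_u,L_v]$ is a derivation, so $\exp(t[L_u,L_v])$ is an algebra automorphism for all real $t$ (Section II.4).
\item The two usual definitions of {\it operator commutativity} agree: $[L_a,L_b]=0$ if and only if $a$ and $b$ can be written in one Jordan frame (Lemma X.2.2).
\end{itemize}
If the common frame can be chosen and numbered so that both coefficient lists are decreasing, then $a$ and $b$ {\it strongly operator commute}.

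By the first fact, $\det$ is complete and hyperbolic relative to $e$, and (\ref{polar}) is the trace inner product. So $(\V,\R^n,\lambda)$ is a semi-FTvN system by Section 3. Algebra automorphisms carry Jordan frames to Jordan frames, and hence belong to $\Aut(\V,\R^n,\lambda)$. The two groups are known to coincide, but we do not need this.

\begin{proof}[Proof of Theorem \ref{main}$(c)$]
Let $\G$ be either group. Suppose that $a=\sum_ja_je_j$ and $b=\sum_jb_je_j$ in one frame, numbered so that $(a_j)$ is decreasing. Put $w=M\sum_j(n-j)e_j$. For large $M>0$, both $w$ and $b+w$ have decreasing coefficients, and so both strongly commute with $a$. By Theorem \ref{main}$(b)$,
\[
\ip{Da}{b}=\ip{Da}{b+w}-\ip{Da}{w}=0\qquad(D\in\Lie(\G)).
\]

For the converse we follow \cite{GJ}. If $a$ commutes with $b$ relative to $\G$, then, since $[L_u,L_v]\in\Lie(\G)$,
\[
0=\ip{[L_u,L_v]a}{b}=\ip{v\circ a}{u\circ b}-\ip{u\circ a}{v\circ b}=\ip{[L_a,L_b]u}{v}
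\]
for all $u,v\in\V$. Thus $[L_a,L_b]=0$.
\end{proof}

\noindent{\bf Remarks.} The known equivalence of strong commutativity and strong operator commutativity, which \cite{GS} quotes, also follows. If $a$ and $b$ strongly commute, they share a frame by $(b)$ and $(c)$. Number it so that the pairs $(a_j,b_j)$ decrease lexicographically. If $b_j<b_k$ for some $j<k$, then $a_j>a_k$, and exchanging $b_j$ with $b_k$ would raise $\sum_la_lb_l$ above $\lambda(a)\cdot\lambda(b)$. This contradicts the rearrangement inequality, so both lists are decreasing. The converse holds because frames are orthonormal.

\bigskip

\noindent{\bf Concluding remarks.} All four parts of Theorem \ref{main} have been proved under their original hypotheses. Beyond the textbook facts listed above, the proof needs one differentiation along an orbit and one deformation of polynomial zeros. The differentiation is unchanged from earlier work. The deformation, together with the identity $\ip{x}{y}=\alpha\cdot\beta$, replaces the convexity theory or the determinantal representation on which the hyperbolic case relied.

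\end{document}
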